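# Weak\*-Kadec Renormability Is Not a Lipschitz Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Vanderwerff showed that pointwise convergence of the Lipschitz regularizations of convex functions forces slice convergence exactly when the dual norm is $w^*$-Kadec. For separable spaces, the existence of an equivalent norm of this kind depends only on the metric. We show that this fails in general. A weakly compactly generated Asplund space of density $\omega_1$, which has such a norm, is Lipschitz isomorphic to a space in which, under every equivalent norm, convergence of the regularizations does not even imply Mosco convergence of sequences. A weakly compactly generated Asplund space of density continuum is Lipschitz isomorphic to a space with no equivalent Gateaux differentiable, strictly convex or Kadec–Klee norm. Both results come from a new construction of Lipschitz isomorphisms. If $K$ is locally compact and its compact subsets are metrizable, then $C_0(K)$ embeds uniformly in some $c_0(I)$ if and only if $C_0(K)\oplus X$ is Lipschitz isomorphic to $X$ for some $c_0$-sum $X$ of separable Banach spaces. No additional set-theoretic axioms are used.

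## INTRODUCTION

For a real Banach space $X$, write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$. The *Lipschitz regularization* of $f\in\Gamma(X)$ with parameter $\mu>0$ is
$$f(x,\mu)=\inf\{f(z)+\mu\|x-z\|:z\in X\}.$$
A net $f_\alpha$ converges *slice* to $f$ if $d(W,\operatorname{epi}f_\alpha)\to d(W,\operatorname{epi}f)$ for every nonempty bounded closed convex $W\subset X\times\mathbb R$. For sequences this implies Mosco convergence, one of whose requirements is

(M) $\liminf_n f_n(x_n)\ge f(x)$ whenever $x_n\to x$ weakly.

A dual norm is *$w^*$-Kadec* if the weak\* and norm topologies coincide on its unit sphere. Building on [BV1], Borwein and Vanderwerff proved in [BV2, Corollary 4.5] that the following two properties of a norm on $X$ are equivalent.

(K1) The dual norm is $w^*$-Kadec.

(K2) A net $f_\alpha$ in $\Gamma(X)$ converges slice to $f\in\Gamma(X)$ whenever $f_\alpha(\cdot,\mu)\to f(\cdot,\mu)$ pointwise for all $\mu>d(0,\operatorname{dom}f^*)$.

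We call $X$ *$w^*$-Kadec renormable* if some equivalent norm has these properties. Raja [R] showed that this happens exactly when $X^*$ has an equivalent dual locally uniformly rotund (LUR) norm. Such spaces therefore have Fréchet differentiable norms. They include all weakly compactly generated (WCG) Asplund spaces; see [DGZ, Chapter VII].

Lipschitz regularizations are computed from distances alone. It is thus natural to ask whether the metric of a Banach space, known up to Lipschitz equivalence, decides whether (K2) can be arranged. There is evidence that it should. A separable space is $w^*$-Kadec renormable precisely when it is Asplund, and Lipschitz isomorphisms preserve the Asplund property by Preiss's differentiability theorem [Pr]; see [BJLPS]. So the recently announced separable spaces that are Lipschitz but not linearly isomorphic [O] have no bearing on the question. Godefroy, Kalton and Lancien [GKL] showed how to carry *uniformly* $w^*$-Kadec norms across a Lipschitz isomorphism.

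The classical nonseparable examples, beginning with Aharoni and Lindenstrauss [AL], come from Lipschitz liftings of quotient maps, which identify a space $Y$ with $Z\oplus Y/Z$. Liftings can destroy weak compact generation. Outside the class of Asplund spaces they can also destroy Gateaux smoothness, as the split interval shows (see [AL, Ka, Ta]). But they cannot affect a three-space property that passes to subspaces and quotients, and we know of no earlier example in which $w^*$-Kadec renormability is lost.

We show that the answer is negative, already at the least possible density. Corollary 3.2 gives Lipschitz isomorphic spaces $X$ and $Y$ of density $\omega_1$ with the following properties. The space $X$ is WCG and has an equivalent norm satisfying (K2). Under every equivalent norm on $Y$, some sequence of convex functions has pointwise convergent regularizations and yet violates (M). The same pair shows that Corson's property (C) is not a Lipschitz invariant. In density continuum much more is lost. By Theorem 4.1, a WCG Asplund space, which has an equivalent LUR norm with LUR dual, can be Lipschitz isomorphic to a space with no equivalent Gateaux differentiable, strictly convex or Kadec–Klee norm.

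Both examples rest on an absorption theorem (Theorems 2.2 and 2.3). For a locally compact space $K$ with metrizable compact subsets, it turns a uniform embedding of $C_0(K)$ into $c_0(I)$ into a Lipschitz isomorphism of $C_0(K)\oplus X$ onto $X$, where $X$ is a $c_0$-sum of separable spaces. At each point of $K$ we shift one real coordinate into a sequence of vectors. The direction of the shift depends on the element being moved, but only through a quantity that the shift preserves, and this makes the map invertible. Lipschitz regularization enters here too: it supplies a substitute for a Hahn–Banach functional that depends on the direction in a Lipschitz way.

Several ideas have earlier sources. Absorption by an infinite shift recalls Toruńczyk's topological factor theorems [To]. Our covering condition is a variant of the point-finite uniform covers used by Pelant [Pe]. The tree in Section 4 is a variant of one used by Haydon [H], and the arguments against strictly convex and Kadec–Klee norms follow his method. The doubling of that tree is related to a construction of Smith [S], and its use against Gateaux norms was suggested by Talagrand's theorem on the split interval [Ta].

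All topological spaces are Hausdorff. A Lipschitz isomorphism is a Lipschitz bijection with Lipschitz inverse. A uniform embedding is a uniformly continuous injection whose inverse is uniformly continuous on the range. Direct sums and products carry the maximum norm, and $c_0(E)$ is the space of null sequences in $E$. For $U$ open in $K$, we regard $C_0(U)$ as the set of functions in $C_0(K)$ that vanish off $U$. A norm is *Kadec–Klee* if weakly convergent sequences on its unit sphere converge in norm. For an uncountable cardinal $\kappa$, we write $X_\kappa$ for the $c_0$-sum of $\kappa$ copies of each of the spaces $C[0,\alpha]$, $\alpha<\omega_1$.

## 1. Preliminary Lemmas

Let $E$ be a Banach space and $w\in S_E$. Define $\ell_w\in\Gamma(E)$ by $\ell_w(\lambda w)=\lambda$ and $\ell_w=+\infty$ off the line $\mathbb Rw$. We shall use its Lipschitz regularization with parameter $2$:
$$m_w(x)=\ell_w(x,2)=\inf\{\lambda+2\|x-\lambda w\|:\lambda\in\mathbb R\}.$$

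**Lemma 1.1.** *Let $v,w\in S_E$ and $x\in E$.*

(a) *$m_w$ is real valued, positively homogeneous and $2$-Lipschitz, and $m_w(0)=0$.*

(b) *$m_w(x+tw)=m_w(x)+t$ for all $t\in\mathbb R$.*

(c) *$|m_w(x)-m_v(x)|\le 8\|x\|\,\|w-v\|$.*

*Proof.* We have $\lambda+2\|x-\lambda w\|\ge|\lambda|-2\|x\|$, and $\lambda=0$ gives the value $2\|x\|$. So the infimum is finite, vanishes at $x=0$, and may be restricted to $|\lambda|\le4\|x\|$. For such $\lambda$, replacing $w$ by $v$ changes the expression by at most $8\|x\|\,\|w-v\|$. This proves (c). The remaining assertions follow directly from the formula. ∎

The next lemma absorbs a real coordinate into $c_0(E)$ without changing norms.

**Lemma 1.2.** *There are maps $H^+(b,z)\in c_0(E)$ and $H^-(b,y)\in\mathbb R\oplus c_0(E)$, defined for $b\in E$, $z\in\mathbb R\oplus c_0(E)$ and $y\in c_0(E)$ with $\|b\|=\|z\|$ and $\|b\|=\|y\|$ respectively, that have the following properties.*

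(a) *$\|H^+(b,z)\|=\|z\|$ and $\|H^-(b,y)\|=\|y\|$.*

(b) *For each $b$, the maps $H^+(b,\cdot)$ and $H^-(b,\cdot)$ are inverse to each other.*

(c) *$H^+$ and $H^-$ are $501$-Lipschitz in the two variables jointly.*

(d) *If $b$ and all the $E$-coordinates of the second argument lie in a linear subspace of $E$, then so do all the $E$-coordinates of the value.*

*Proof.* Fix $w\in S_E$. For $z=(t,x_1,x_2,\dots)$ put $\lambda_0=t$ and $\lambda_n=m_w(x_n)$, and define $T_wz=(y_n)$ by
$$y_n=x_n+(\lambda_{n-1}-\lambda_n)w.$$
For $y=(y_n)\in c_0(E)$ put $\nu_n=m_w(y_n)$, and define $R_wy=(t,x_1,x_2,\dots)$ by
$$t=\nu_1,\qquad x_n=y_n+(\nu_{n+1}-\nu_n)w.$$
By Lemma 1.1(b), $m_w(y_n)=\lambda_{n-1}$ in the first formula and $m_w(x_n)=\nu_{n+1}$ in the second. Hence $T_w$ and $R_w$ are inverse to each other. Both are positively homogeneous and $5$-Lipschitz, so $\|T_wz\|\ge\|z\|/5$ and $\|R_wy\|\ge\|y\|/5$. Lemma 1.1 also gives
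$$\|T_wz-T_vz\|\le20\|z\|\,\|w-v\|,\qquad\|R_wy-R_vy\|\le20\|y\|\,\|w-v\|.\tag{1.1}$$

Set $H^\pm(0,0)=0$. For $b\ne0$ put $w=b/\|b\|$ and
$$H^+(b,z)=\|z\|\frac{T_wz}{\|T_wz\|},\qquad H^-(b,y)=\|y\|\frac{R_wy}{\|R_wy\|}.$$
Properties (a) and (d) are clear, and (b) follows from positive homogeneity.

We prove (c) for $H^+$; the proof for $H^-$ is the same. Let $r=\|b\|=\|z\|\ge r'=\|b'\|=\|z'\|$ and $d=\max\{\|b-b'\|,\|z-z'\|\}$. The case $r'=0$ is trivial. Otherwise we use the inequality
$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}.\tag{1.2}$$
It shows that $w=b/r$ and $w'=b'/r'$ differ by at most $2d/r$, as do $z/r$ and $z'/r'$. By (1.1), $T_w(z/r)$ and $T_{w'}(z'/r')$ differ by at most $50d/r$. Their norms are at least $1/5$, so by (1.2) their normalizations differ by at most $500d/r$. Therefore
$$\|H^+(b,z)-H^+(b',z')\|\le(r-r')+500\,dr'/r\le501d.\qquad∎$$

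The spaces $X_\kappa$ will be the well-behaved members of our pairs. The following lemma is known from general renorming theory, but an explicit norm is easy to give.

**Lemma 1.3.** *$X_\kappa$ is a WCG Asplund space of density $\kappa$, and it is $w^*$-Kadec renormable.*

*Proof.* Choose a dense sequence $(x_{i,n})_n$ in the unit ball of the $i$th summand. Then $\{0\}\cup\{2^{-n}x_{i,n}\}$ is weakly compact and spans a dense subspace. Every separable subspace of $X_\kappa$ lies in a countable subsum, which has separable dual. The density is clearly $\kappa$.

Write $X_\kappa=C_0(S)$, where $S$ is a disjoint union of countable compact pieces, so that $X_\kappa^*=\ell_1(S)$. Enumerating each piece gives closed sets $S_1,S_2,\dots$ that cover $S$ and meet each piece in at most one point. For open $U\subset S$ the seminorm $\|y\|_U=\sum_{p\in U}|y(p)|$ is $w^*$-lower semicontinuous. Hence
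$$N(y)=\|y\|_S+\sum_n2^{-n}\|y\|_{S\setminus S_n}$$
is an equivalent dual norm.

Let $y_\alpha\to y$ weak\* with $N(y_\alpha)\to N(y)$. By lower semicontinuity each term of $N$ converges. Fix $p\in S_n$ and $\varepsilon>0$. Choose a compact open $V\ni p$, contained in one piece, with $\|y\|_{V\setminus\{p\}}<\varepsilon$. The set $S\setminus S_n$ is the disjoint union of the open sets $V\setminus\{p\}$ and $S\setminus(S_n\cup V)$, so $\|y_\alpha\|_{V\setminus\{p\}}\to\|y\|_{V\setminus\{p\}}$. Testing against $1_V$ now gives $\limsup_\alpha|y_\alpha(p)-y(p)|\le2\varepsilon$. Thus $y_\alpha\to y$ coordinatewise. Since also $\|y_\alpha\|_S\to\|y\|_S$, the convergence is in norm. ∎

## 2. A Characterization of the Spaces Absorbed by a Sum of Separable Spaces

Let $K$ be locally compact and put $P_K=\{g\in C_0(K):0\le g\le1\}$. A *marking* of $K$ consists of a number $\delta\in(0,1]$ and, for each $h\in P_K$, a finite family $\mathcal S(h)$ of compact subsets of $K$, subject to the following condition.

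(∗) For every $g\in P_K$ there is a compact set $Q\supset\{g=1\}$ that belongs to $\mathcal S(h)$ for all $h\in P_K$ with $\|h-g\|\le\delta$.

Given a marking, let $\mathcal Q=\bigcup_h\mathcal S(h)$. For each $Q\in\mathcal Q$ choose a continuous $u_Q:K\to[0,1]$ with compact support that equals $1$ on $Q$. Put $U_Q=\{u_Q>0\}$ and $I=\mathcal Q\times\mathbb Z$, and let
$$M=\Big(\sum_{(Q,j)\in I}C_0(U_Q)\Big)_{c_0}.$$
We identify $M$ with the space of all $x\in C_0(K;c_0(I))$ such that $x(p)\in E_p$ for every $p\in K$. Here $E_p$ is the subspace of $c_0(I)$ consisting of the vectors supported on $\{(Q,j):p\in U_Q\}$.

**Lemma 2.1.** *There is a $(2/\delta)$-Lipschitz map $s$ from the positive cone of $C_0(K)$ into $M$ such that $\|s(g)(p)\|=g(p)$ for all $g\ge0$ and $p\in K$.*

*Proof.* For $Q\in\mathcal Q$ and $h\in P_K$ let
$$a_Q(h)=\min\big\{1,\ \delta^{-1}d\big(h,\{h'\in P_K:Q\notin\mathcal S(h')\}\big)\big\},$$
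where $d(h,\emptyset)=\infty$. The function $a_Q$ is $\delta^{-1}$-Lipschitz, and $a_Q(h)=0$ unless $Q\in\mathcal S(h)$. For $g\ge0$ and $j\in\mathbb Z$ put $g_j=\min\{1,2^{-j}g\}\in P_K$ and
$$s(g)_{Q,j}=\min\big\{g,\ 2^{j+1}a_Q(g_j)\,u_Q,\ (2g-2^j)^+\big\}.$$
This function lies in $C_0(U_Q)$ and is $(2/\delta)$-Lipschitz in $g$. It vanishes when $2^j\ge2\|g\|$, it has norm at most $2^{j+1}$, and for fixed $j$ it is nonzero for only finitely many $Q$. Hence $s(g)\in M$.

Clearly $\|s(g)(p)\|\le g(p)$. If $g(p)>0$, choose $j$ with $2^j\le g(p)\le2^{j+1}$, and let $Q$ be given by (∗) for $g_j$. Then $p\in Q$ and $a_Q(g_j)=1$, so $s(g)_{Q,j}(p)=g(p)$. ∎

**Theorem 2.2.** *Suppose that the locally compact space $K$ has a marking, and let $X=c_0(M)$. Then there is a norm-preserving bijection $\Phi:C_0(K)\oplus X\to X$ such that $\Phi$ and $\Phi^{-1}$ are $(1002/\delta)$-Lipschitz.*

*Proof.* Let $E=c_0(I)$. The space $X$ consists of the functions in $C_0(K;c_0(E))$ whose value at each $p$ has all its $E$-coordinates in $E_p$. The space $C_0(K)\oplus X$ has the same description inside $C_0(K;\mathbb R\oplus c_0(E))$. For an element $z$ of either space, let $|z|\in C_0(K)$ be the function $p\mapsto\|z(p)\|$. By Lemma 2.1 we may define
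$$\Phi(z)(p)=H^+\big(s(|z|)(p),\,z(p)\big),\qquad\Psi(y)(p)=H^-\big(s(|y|)(p),\,y(p)\big)$$
for $z\in C_0(K)\oplus X$ and $y\in X$.

These functions of $p$ are continuous by Lemma 1.2(c). They vanish at infinity because
$$|\Phi(z)|=|z|,\qquad|\Psi(y)|=|y|.\tag{2.1}$$
Since $s(g)(p)\in E_p$, Lemma 1.2(d) shows that $\Phi(z)\in X$ and $\Psi(y)\in C_0(K)\oplus X$.

By (2.1), the vector $s(|z|)(p)$ used to compute $\Phi(z)(p)$ is also the one used to compute $\Psi(\Phi(z))(p)$. Lemma 1.2(b) therefore gives $\Psi(\Phi(z))=z$. In the same way, $\Phi(\Psi(y))=y$. Finally, $z\mapsto|z|$ is $1$-Lipschitz, so Lemmas 1.2(c) and 2.1 give the stated constants. ∎

When the compact subsets of $K$ are metrizable, the hypothesis of Theorem 2.2 is exactly what is needed.

**Theorem 2.3.** *Let $K$ be a locally compact space whose compact subsets are metrizable. Then the following are equivalent.*

(a) *$C_0(K)$ embeds uniformly in $c_0(J)$ for some set $J$.*

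(b) *$K$ has a marking.*

(c) *$C_0(K)\oplus X$ is Lipschitz isomorphic to $X$ for some $c_0$-sum $X$ of separable Banach spaces.*

*Proof.* (a) ⇒ (b): Let $G$ be a uniform embedding. Choose $\varepsilon>0$ such that $\|Gg-Gh\|\le4\varepsilon$ implies $\|g-h\|\le1/2$. Then choose $\delta\in(0,1]$ such that $\|g-h\|\le\delta$ implies $\|Gg-Gh\|<\varepsilon/2$. For each finitely supported $z\in(3\varepsilon\mathbb Z)^J$ put
$$V_z=\{h\in P_K:\|Gh-z\|<2\varepsilon\}.$$
Each $h$ lies in only finitely many $V_z$. Indeed, $z_j$ must be $0$ when $|(Gh)_j|\le\varepsilon$, and there are at most two choices for each of the finitely many other coordinates.

If $V_z\ne\emptyset$, pick $h_z\in V_z$ and let $Q_z=\{h_z\ge1/2\}$. Put $\mathcal S(h)=\{Q_z:h\in V_z\}$. Given $g\in P_K$, choose $z$ with $\|Gg-z\|\le3\varepsilon/2$. Then $V_z$ contains every $h\in P_K$ with $\|h-g\|\le\delta$. Moreover $\|g-h_z\|\le1/2$, so $\{g=1\}\subset Q_z$.

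(b) ⇒ (c): Each $U_Q$ has compact metrizable closure, so $C_0(U_Q)$ is separable. Apply Theorem 2.2.

(c) ⇒ (a): By Aharoni's theorem [A], every separable Banach space has a bi-Lipschitz embedding into $c_0$, with universal constants, that sends $0$ to $0$. Applying this to each summand embeds $X$, and hence $C_0(K)$, in some $c_0(J)$. ∎

**Corollary 2.4.** *Let $K$ be a locally compact space that has a marking and whose compact subsets are countable. If $\kappa\ge|K|$ is uncountable, then $C_0(K)\oplus X_\kappa$ is Lipschitz isomorphic to $X_\kappa$.*

*Proof.* Countable compact spaces are zero-dimensional, so we can fix a compact open neighbourhood of each point of $K$. Replace each $Q\in\mathcal Q$ by a finite union of these neighbourhoods that contains it. The result is still a marking, and now $|\mathcal Q|\le\kappa$ and we may take $u_Q=1_Q$.

By the Mazurkiewicz–Sierpiński theorem, each nonempty $Q$ is homeomorphic to some $[0,\alpha]$ with $\alpha<\omega_1$. So the space $X$ of Theorem 2.2 is a $c_0$-sum of at most $\kappa$ spaces $C[0,\alpha]$, and $X\oplus X_\kappa$ is isometric to $X_\kappa$. Adding $X_\kappa$ to both sides in Theorem 2.2 finishes the proof. ∎

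## 3. Convergence of Regularizations in Lipschitz Isomorphic Spaces

The space $[0,\omega_1)$ has no marking, since $C[0,\omega_1]$ does not embed uniformly in any $c_0(J)$ [PHK]. Nevertheless, a marking can be obtained by adding isolated points. We use the classical fact that there are injections $e_\beta:\beta\to\omega$, for $\beta<\omega_1$, such that $e_\beta$ and $e_\gamma$ differ at only finitely many points of $\beta$ whenever $\beta<\gamma$ (see the proof of [Ku, Theorem II.5.9]).

**Theorem 3.1.** *Let $L$ be a locally compact space whose compact subsets are countable. Suppose that some map $\theta:L\to\omega_1$ is finite-to-one on every compact set. Then for every uncountable $\kappa\ge|L|$, the space $X_\kappa$ is Lipschitz isomorphic to a Banach space that has $C_0(L)$ as a linear quotient.*

Such a map $\theta$ exists whenever $|L|\le\omega_1$.

*Proof.* Let $B\subset L$ be compact and open. Call $c:B\to\omega$ *admissible* if it agrees off a finite set with $e_\beta\circ\theta$ for some, and then every, $\beta<\omega_1$ with $\theta(B)\subset\beta$. Admissible functions are finite-to-one. Let $K=L\cup(L\times\omega)$, and for admissible $c$ put
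$$W(B,c)=B\cup\{(p,n):p\in B,\ n\ge c(p)\}.$$
We have $W(B,c)\cap W(B',c')=W(B\cap B',\max\{c,c'\})$. So these sets and the singletons of $L\times\omega$ form a base for a topology on $K$. The topology is Hausdorff, $L$ is a closed subspace with its original topology, and $(p,n)\to p$ as $n\to\infty$.

Each $W(B,c)$ is countable and compact. To see this, take a cover by basic sets and choose finitely many members $W(B_j,c_j)$ that cover $B$. A point $(p,n)\in W(B,c)$ left uncovered satisfies $p\in B\cap B_j$ and $c(p)\le n<c_j(p)$ for some $j$. There are only finitely many such points. Thus $K$ is locally compact and its compact subsets are countable. Since admissible functions are finite-to-one, the set $D_k=L\times\{0,\dots,k\}$ meets every compact set in a finite set.

We now construct a marking with $\delta=1/8$. For $p\in L$ fix a set $W(B,c)$ with $p\in B$ and $c(p)=0$, and denote it by $W_d$ for every $d\in\{p\}\times\omega$. For $g\in P_K$ and $1\ge\lambda>\nu>0$, let $k(g;\lambda,\nu)$ be the least $k$ such that
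$$\{g\ge\lambda\}\subset\bigcup\{W_d:d\in D_k,\ g(d)\ge\nu\}.$$
This number exists by compactness. Indeed, each point of $\{g\ge\lambda\}$ lies in an open set $W_d$ with $g(d)\ge\nu$: if the point is in $L\times\omega$ we take $d$ to be the point itself, and if it is $p\in L$ we take $d=(p,n)$ with $n$ large.

Let $\mathcal S(h)$ consist of the sets $\bigcup_{d\in F}W_d$, where $F$ runs over the subsets of the finite set
$$F(h)=D_{k(h;7/8,5/8)}\cap\{h\ge3/8\}.$$
Given $g\in P_K$, let $F=D_{k(g;1,1/2)}\cap\{g\ge1/2\}$. Then $Q=\bigcup_{d\in F}W_d$ contains $\{g=1\}$. If $\|h-g\|\le1/8$, then
$$\{g=1\}\subset\{h\ge7/8\},\qquad\{h\ge5/8\}\subset\{g\ge1/2\}\subset\{h\ge3/8\}.$$
Hence $k(g;1,1/2)\le k(h;7/8,5/8)$ and $F\subset F(h)$. This proves (∗).

By Corollary 2.4, $C_0(K)\oplus X_\kappa$ is Lipschitz isomorphic to $X_\kappa$. Restriction to $L$ maps $C_0(K)$ onto $C_0(L)$. ∎

A Banach space has *Corson's property* (C) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection.

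**Corollary 3.2.** *There are Lipschitz isomorphic Banach spaces $X$ and $Y$ of density $\omega_1$ with the following properties.*

(a) *$X$ is WCG and has an equivalent norm satisfying* (K1) *and* (K2).

(b) *For every equivalent norm on $Y$ there are $f_n,f\in\Gamma(Y)$ such that $f_n(\cdot,\mu)\to f(\cdot,\mu)$ pointwise for all $\mu>0$, but $f_n$ does not converge Mosco to $f$. In particular, $Y$ is not $w^*$-Kadec renormable.*

(c) *$X$ has property* (C) *and $Y$ does not.*

*Proof.* Let $K$ be the space constructed above from $L=[0,\omega_1)$. Put $X=X_{\omega_1}$ and $Y=C_0(K)\oplus X$. Part (a) follows from Lemma 1.3 and [BV2, Corollary 4.5]. For $y\in Y$ and $\alpha\in L$, write $y(\alpha)$ for the value of the first component of $y$ at $\alpha$.

(b) Fix an equivalent norm on $Y$, and let $r(\alpha)$ be the dual norm of the functional $y\mapsto y(\alpha)$. The function $r$ is lower semicontinuous, bounded, and bounded away from $0$. The nondecreasing function $\beta\mapsto\inf_{\alpha\ge\beta}r(\alpha)$ on $\omega_1$ takes a constant value $r_0$ from some $\beta_0$ on. Choose $\beta_0<\alpha_0<\alpha_1<\cdots$ with $r(\alpha_n)\to r_0$, and let $\alpha=\sup_n\alpha_n$. Then $r(\alpha)\ge r_0$ by the choice of $\beta_0$, and $r(\alpha)\le r_0$ by lower semicontinuity.

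Let $f_n$ and $f$ be the indicator functions, in the sense of convex analysis, of the half-spaces $\{y:y(\alpha_n)\ge1\}$ and $\{y:y(\alpha)\ge1\}$. For all $y\in Y$ and $\mu>0$,
$$f_n(y,\mu)=\frac{\mu\,(1-y(\alpha_n))^+}{r(\alpha_n)}\longrightarrow\frac{\mu\,(1-y(\alpha))^+}{r(\alpha)}=f(y,\mu).$$
For $n\ge1$ let $y_n=(1_{W_n},0)$, where $W_n=W((\alpha_{n-1},\alpha_n],c_n)$ with $c_n$ admissible. The sets $W_n$ are disjoint, so $y_n\to0$ weakly. But $f_n(y_n)=0$ and $f(0)=+\infty$, so (M) fails. Hence (K2) fails, and so does (K1).

(c) WCG spaces are weakly Lindelöf, so they have property (C); see [Po]. In $Y$, any countably many of the hyperplanes $\{y:y(\alpha)=1\}$, $\alpha<\omega_1$, have a common point, but the whole family has none. ∎

**Remark 3.3.** Property (C) passes to subspaces and quotients and is a three-space property [Po]. So no finite chain of linear isomorphisms and Lipschitz liftings leads from $X$ to $Y$.

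## 4. Loss of Smoothness and Rotundity

The space $X_{\mathfrak c}$ is WCG and Asplund, so it has an equivalent LUR norm whose dual norm is LUR [DGZ, Chapter VII]. Such a norm is Fréchet differentiable, strictly convex and Kadec–Klee.

**Theorem 4.1.** *The space $X_{\mathfrak c}$ is Lipschitz isomorphic to a Banach space that has no equivalent Gateaux differentiable norm, no equivalent strictly convex norm and no equivalent Kadec–Klee norm.*

We first describe the underlying locally compact space. Let $T$ be the set of all functions $t:\alpha\to\omega$, with $\alpha<\omega_1$, such that

* $t$ takes each positive value at most once;
* $t$ omits infinitely many even and infinitely many odd values;
* $t$ does not take the value $0$ at two consecutive ordinals.

Ordered by extension, $T$ is a tree of cardinality $\mathfrak c$. We write $t^\frown n$ for $t$ followed by $n$, and call $t$ a *limit node* if its length is a nonzero limit ordinal. Put ${\downarrow}t=\{s:s\le t\}$ and ${\downarrow}A=\bigcup_{t\in A}{\downarrow}t$.

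Give $T$ the interval topology, which has as a base the sets $(s,t]$ and the singleton of the root. It is Hausdorff, and each ${\downarrow}t$ is countable, compact and open. If $A\subset T$ is compact, then $A\cap{\downarrow}t$ has a greatest element whenever it is nonempty. Consequently the set $\max A$ of maximal elements of $A$ is finite, and $A\subset{\downarrow}\max A$.

Let $t$ be a limit node and $s<t$. Consider the least positive value that $t$ takes at an ordinal outside the domain of $s$, and let $c_t(s)\in\{0,1\}$ be its parity. The function $c_t$ is locally constant on $\{s:s<t\}$. Indeed, if $s<t$ is a limit node, then $s$ takes positive values below this least value at only finitely many ordinals. So the least value does not change when $s$ is replaced by a sufficiently close predecessor.

Let $K=T\times\{0,1\}$, with projection $\pi:K\to T$. Points over nodes that are not limit nodes are isolated. If $t$ is a limit node, the basic neighbourhoods of $(t,i)$ are the sets
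$$\{(t,i)\}\cup\pi^{-1}\{s:\tau<s<t,\ c_t(s)=i\},\qquad\tau<t.\tag{4.1}$$
They are open because $c_t$ is locally constant. The map $\pi$ is continuous and $K$ is Hausdorff.

The sets $K_t=\pi^{-1}({\downarrow}t)$ are countable and open. They are compact by induction on $t$, since neighbourhoods of $(t,0)$ and $(t,1)$ together cover $K_t\setminus K_\tau$ for some $\tau<t$. The sets (4.1) are closed in $K_t$, hence compact. Thus $K$ is locally compact and its compact subsets are countable.

**Lemma 4.2.** *$K$ has a marking.*

*Proof.* Let $D_k$ be the set of nodes that have a last value lying in $\{1,\dots,k\}$, and let $D=\bigcup_kD_k$. Each ${\downarrow}t$ contains at most $k$ nodes of $D_k$. An interval $[s,t]$ that misses $D$ has at most two nodes, because $0$ is not taken twice in succession.

For $g\in P_K$ and $1\le i\le8$, let $A_i(g)$ be the compact set $\pi(\{g\ge i/8\})$. Take $\delta=1/8$. If $\|h-g\|\le\delta$, then
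$$A_8(g)\subset A_7(h)\subset A_6(g)\subset A_5(h)\subset A_4(g)\subset A_3(h)\subset A_2(g)\subset A_1(h).\tag{4.2}$$

Fix $h\in P_K$. For each $u\in\max A_3(h)$ with $A_7(h)\cap{\downarrow}u\ne\emptyset$, let $u'$ be the greatest element of this intersection. Choose $k(h)$ so large that each of the finitely many intervals $[u',u]$ that meets $D$ also meets $D_{k(h)}$. Let $F(h)$ be the finite set consisting of

* the nodes of $\max A_5(h)$ and their immediate predecessors, where these exist;
* the nodes of $D_{k(h)}\cap{\downarrow}A_1(h)$.

Let $\mathcal S(h)$ consist of the sets $\bigcup_{d\in F}K_d$ with $F\subset F(h)$.

Now fix $g\in P_K$. Let $v\in\max A_6(g)$ be such that $A_8(g)\cap{\downarrow}v\ne\emptyset$, and let $t$ be the greatest element of this intersection. We shall find a node $d(v)\ge t$ that lies in $F(h)$ for every $h$ with $\|h-g\|\le\delta$. The union of the sets $K_{d(v)}$ then satisfies (∗).

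*Case 1: no node of $D\cap{\downarrow}A_4(g)$ is $\ge v$.* Put $d(v)=v$. Given $h$, by (4.2) there is $u\in\max A_5(h)$ with $v\le u$, and $u\in A_4(g)$. So $[v,u]$ misses $D$. Thus $v$ is $u$ or its immediate predecessor, and $v\in F(h)$.

*Case 2: some $d_0\in D\cap{\downarrow}A_4(g)$ satisfies $d_0\ge v$.* Let $k$ be the least integer such that $D_k\cap{\downarrow}A_2(g)$ contains a node $\ge t$, and let $d(v)$ be such a node. Given $h$, choose $u\in\max A_3(h)$ with $d_0\le u$. Since $t\in A_7(h)\cap{\downarrow}u$, the node $u'$ is defined and $t\le u'$. Also $u'\in A_6(g)$, and $u'$ is comparable with the maximal element $v$ of $A_6(g)$. Hence $u'\le v\le d_0\le u$.

It follows that $[u',u]$ meets $D$, so it contains a node of $D_{k(h)}$. That node is $\ge t$ and lies in ${\downarrow}A_2(g)$. Therefore $k\le k(h)$, and $d(v)\in D_{k(h)}\cap{\downarrow}A_1(h)\subset F(h)$. ∎

**Lemma 4.3.** *No equivalent norm on $C_0(K)$ is Kadec–Klee, strictly convex or Gateaux differentiable.*

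*Proof.* Fix an equivalent norm $\|\cdot\|$. For $t\in T$ let $Z_t$ be the space of functions in $C_0(K)$ that vanish off $K_t$. Let $G_t$ be the space of those that vanish off $\pi^{-1}\{s:s>t\}$. For a limit node $t$, let
$$Z_t^0=\{x\in Z_t:x(t,0)=x(t,1)\}.$$

We attach two countable families of bounded functions to each node $\tau$. First, fix a countable dense subset of $Z_\tau$ containing $1_{K_\tau}$. For $x$ in this set, $a\in\mathbb Q$ and $t\ge\tau$, put
$$x_t=x+a1_{K_t\setminus K_\tau},\qquad\rho(t)=\inf\{\|x_t+g\|:g\in G_t\}.$$
Each such $\rho$ is nondecreasing, since $x_u+G_u\subset x_t+G_t$ for $u\ge t$.

Second, fix a countable dense subset of $\ell_1(K_\tau)$. For $\eta$ in this set and a limit node $t>\tau$, let $\varphi(t)$ be the norm of the functional $\eta+\delta_{(t,0)}$ on $Z_t^0+G_t$. Here $\delta_p$ denotes evaluation at $p$.

A *task at $\tau$* is a pair $(\psi,i)$, where $i\in\{0,1\}$ and $\psi$ is one of the functions $\rho$ or $-\varphi$ attached to $\tau$.

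*Step 1: choice of a node.* We construct nodes $t_0<s_0<t_1<s_1<\cdots$ and finite sets $F_0\subset F_1\subset\cdots$ of positive integers such that $t_k$ omits $F_k$. Start with the root and $F_0=\emptyset$. At stage $k$ we treat one task $(\psi,i)$ at some $\tau\le t_k$. Each ${\downarrow}t_k$ is countable, so the usual bookkeeping ensures that every task at a node of $\bigcup_k{\downarrow}t_k$ is treated infinitely often.

Any node that omits $F_k$ can be extended to a limit node that omits $F_k$. So we can choose a limit node $s_k>t_k$ omitting $F_k$ such that
$$\psi(u)\le\psi(s_k)+2^{-k}\quad\text{for every limit node }u>t_k\text{ that omits }F_k.\tag{4.3}$$
Choose a positive integer $m\notin F_k$ of parity $i$ that is omitted by $s_k$, and put $t_{k+1}=s_k{}^\frown m$. Let $F_{k+1}\supset F_k$ be a finite set of positive integers omitted by $t_{k+1}$. We require it to contain every positive integer less than $m$ that $s_k$ omits, as well as a new even and a new odd integer. Pick $n_k\in F_{k+1}\setminus F_k$.

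The union $\sigma=\bigcup_kt_k$ omits $\bigcup_kF_k$, so it is a limit node of $T$. By construction $c_\sigma(s_k)$ is the number $i$ treated at stage $k$.

Let $\rho$ be attached to some $\tau<\sigma$ and treated at stage $k$. For $l\ge k$, the nodes $\sigma^\frown n_l$ and $\sigma^\frown0^\frown n_l$ omit $F_k$. By (4.3) and monotonicity, $\rho$ is at most $\rho(\sigma)+2^{-k}$ at these nodes. Since $k$ can be taken arbitrarily large,
$$\limsup_l\rho(\sigma^\frown n_l)\le\rho(\sigma),\qquad\limsup_l\rho(\sigma^\frown0^\frown n_l)\le\rho(\sigma).\tag{4.4}$$
Similarly, let $\varphi$ be attached to some $\tau<\sigma$ and let $i\in\{0,1\}$. Applying (4.3) with $u=\sigma$ shows that for infinitely many $k$,
$$c_\sigma(s_k)=i\quad\text{and}\quad\varphi(s_k)\le\varphi(\sigma)+2^{-k}.\tag{4.5}$$

*Step 2: the norm is not Kadec–Klee.* Let $\rho$ be attached to $\tau<\sigma$, with corresponding functions $x_t$. Choose $g_l\in G_{\sigma^\frown n_l}$ so that $y_l=x_{\sigma^\frown n_l}+g_l$ has norm at most $\rho(\sigma^\frown n_l)+2^{-l}$. The differences $y_l-x_\sigma$ are bounded and disjointly supported, so $y_l\to x_\sigma$ weakly. By (4.4),
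$$\|x_\sigma\|\le\liminf_l\|y_l\|\le\limsup_l\|y_l\|\le\rho(\sigma)\le\|x_\sigma\|.\tag{4.6}$$
Take $x=1_{K_\tau}$ and $a=1$, so that $x_t=1_{K_t}$. Then $\|y_l\|\to\|x_\sigma\|$ while $\|y_l-x_\sigma\|_\infty\ge1$. So the norm is not Kadec–Klee.

As $\tau$, $x$ and $a$ vary, the functions $x_\sigma$ are dense in $Z_\sigma^0$. Hence (4.6) also gives
$$\|z\|\le\|z+g\|\qquad\text{for all }z\in Z_\sigma^0,\ g\in G_\sigma.\tag{4.7}$$

*Step 3: the norm is not strictly convex.* Keep $x_t=1_{K_t}$ and put $\sigma'=\sigma^\frown0$. The argument of Step 2, applied to the nodes $\sigma'{}^\frown n_l$ and the second inequality of (4.4), gives
$$\|1_{K_{\sigma'}}\|\le\rho(\sigma)=\|1_{K_\sigma}\|.$$
The segment joining $1_{K_\sigma}$ to $1_{K_{\sigma'}}$ lies in $1_{K_\sigma}+G_\sigma$. By (4.7) and convexity, the norm is constant on this segment.

*Step 4: the norm is not Gateaux differentiable.* Let $\eta\in\ell_1(K_\sigma\setminus\pi^{-1}\{\sigma\})$. Let $\xi_i$ be the functional $\eta+\delta_{(\sigma,i)}$ on $Z_\sigma$, and let $\xi$ be the common restriction of $\xi_0$ and $\xi_1$ to $Z_\sigma^0$. We claim that
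$$\|\xi_0\|=\|\xi_1\|=\|\xi\|.\tag{4.8}$$
Clearly $\|\xi_i\|\ge\|\xi\|$. For the reverse inequality we may assume, by density, that $\eta$ is one of the elements fixed for some $\tau<\sigma$. Let $\varphi$ be the corresponding function. Since $\eta+\delta_{(\sigma,0)}$ vanishes on $G_\sigma$, (4.7) gives $\varphi(\sigma)=\|\xi\|$.

Fix $i$ and consider the large $k$ that satisfy (4.5). The space $Z_{s_k}^0+G_{s_k}$ is the kernel of $\delta_{(s_k,0)}-\delta_{(s_k,1)}$ in $Z_{s_k}+G_{s_k}$. By the Hahn–Banach theorem there is a real number $b_k$ such that
$$\zeta_k=\eta+\delta_{(s_k,0)}+b_k\big(\delta_{(s_k,0)}-\delta_{(s_k,1)}\big)$$
has norm $\varphi(s_k)$ on $Z_{s_k}+G_{s_k}$. Evaluating $\zeta_k$ at the characteristic function of a basic neighbourhood of $(s_k,0)$ shows that the $b_k$ are bounded.

Since $c_\sigma(s_k)=i$, both $(s_k,0)$ and $(s_k,1)$ converge to $(\sigma,i)$ along these $k$. So for $z\in Z_\sigma\subset Z_{s_k}+G_{s_k}$,
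$$|\xi_i(z)|=\lim_k|\zeta_k(z)|\le\varphi(\sigma)\|z\|=\|\xi\|\,\|z\|.$$
This proves (4.8).

Because $K_\sigma$ is countable, every functional $\zeta$ on $Z_\sigma^0$ has the form $\eta+c\,\delta_{(\sigma,0)}$ with $\eta$ as above. The coefficient $c=\lim_{\tau\uparrow\sigma}\zeta(1_{K_\sigma\setminus K_\tau})$ depends continuously on $\zeta$. By the Bishop–Phelps theorem, some such functional with $c\ne0$ attains its norm, and we may scale it so that $c=1$. Thus, for a suitable $\eta$, there is $z\in Z_\sigma^0$ with $\|z\|=1$ and $\xi(z)=\|\xi\|$. By (4.8), $\xi_0/\|\xi\|$ and $\xi_1/\|\xi\|$ are distinct support functionals of the unit ball of $Z_\sigma$ at $z$. Hence the norm is not Gateaux differentiable at $z$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2 and Corollary 2.4, $C_0(K)\oplus X_{\mathfrak c}$ is Lipschitz isomorphic to $X_{\mathfrak c}$. Each of the three properties of a norm is inherited by subspaces, so Lemma 4.3 completes the proof. ∎

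**Remark 4.4.** (a) By Raja's theorem, the space in Theorem 4.1 is not $w^*$-Kadec renormable. So (K2) fails for each of its equivalent norms.

(b) Both markings constructed above have $\delta=1/8$. The isomorphisms in Corollary 3.2 and Theorem 4.1 therefore preserve the supremum norms, and they and their inverses are $8016$-Lipschitz. We have not tried to reduce this constant.
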